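# Minimax Multi-Step Prediction with a Mis-specified Koopman Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Koopman operator makes predictions through its powers. When the chosen reproducing kernel Hilbert space (RKHS) is not closed under the dynamics, the known optimal learning rates concern only the first power. We determine the minimax rate for every power. Suppose that the Koopman operator maps the RKHS into an intermediate space of order $\beta<1$, that the kernel has capacity exponent $p$, and that the process contracts centered observables by a factor $q<1$. From a trajectory of length $n$, the optimal $m$-step error is, up to logarithmic factors and uniformly in $m$,
$$q^m n^{-\zeta_m/2}+n^{-1/2},\qquad \zeta_m=\min\Big\{\frac{\beta}{\beta+p},\ \frac{\beta^m}{p}\Big\}.$$
The powers of a single blockwise sparsified kernel estimator attain this rate without knowledge of $\beta$ or of the invariant measure. The matching lower bound holds for Sobolev kernels of every order. It follows that the worst-case predictability horizon is $\log\log n/\log(1/\beta)$, and that the optimal uniform-in-time and policy evaluation errors are explicit powers of $1/\log n$. We also show that iterating a one-step model is polynomially more accurate than any direct regression on $m$-step pairs.

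**Key words.** Koopman operator, reproducing kernel Hilbert space, conditional mean embedding, multi-step prediction, minimax rate

## 1. Introduction

Koopman [13] proposed to describe a dynamical system by the way it transports observables. For a time-homogeneous Markov process $\{X_t\}$ with transition kernel $P$, the resulting linear operator and its powers are
$$(Kg)(x)=\int g(x^+)P(\mathrm dx^+|x),\qquad (K^mg)(x)=\mathbb E[g(X_{t+m})\mid X_t=x].$$
Much of the practical appeal of $K$ comes from the second identity. One operator, fitted to one-step transitions, yields forecasts at all horizons. This paper asks how accurate such forecasts can be.

Kernel methods learn the restriction of $K$ to an RKHS $\mathcal H$. Error bounds for them appear in [11, 14, 18], among others. Inzerilli et al. [9] bound the forecasting error uniformly in time, and control the powers of their estimator by assuming that $\mathcal H$ is invariant under $K$. Invariance can be verified for smooth deterministic systems [12], but it fails in general.

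The *mis-specified* setting asks only that $K$ map $\mathcal H$ into an intermediate space $[\mathcal H]^\beta$ with $\beta<1$. For this setting, Li et al. [15] established the optimal squared one-step error $n^{-\beta/(\beta+p)}$, and Hou et al. [8] analyzed a sparse online algorithm driven by one trajectory. Hou et al. close by suggesting that the loss of regularity rules out meaningful multi-step error bounds, and they pose the study of this effect as an open question. We answer it with matching upper and lower bounds.

A common way around the loss of regularity is to regress $X_{t+m}$ directly on $X_t$. Earlier comparisons of direct and iterated prediction for fully observed Markov processes found differences in the constants only. Chen, Yang and Hafner [3] show that a multistage kernel smoother improves on the direct smoother at the same convergence rate. Somalwar et al. [19] reach a similar conclusion for linear systems. In our setting the exponents differ.

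Our estimator regularizes different observables by different amounts. This idea comes from the multilevel operator learning of Jin et al. [10]; see also Chen and Sanz-Alonso [2]. Those works estimate a single operator from independent data using a prescribed output basis. Here the basis is learned from a dependent sample, the regularity is unknown, and the estimate must remain stable under iteration. We meet these requirements by combining block thresholding of matrices [1] with singular value thresholding, which Löffler and Picard [16] applied to transition operators. Our lower bound uses Riesz products [23] to build a process that passes information from fine to coarse scales, in the spirit of Lorenz [17].

### 1.1. Our Contributions

- We construct one operator whose powers attain the error $q^mn^{-\zeta_m/2}+n^{-1/2}$, up to logarithms, simultaneously for all $m$ (Theorem 5.2).
- We prove that no estimator does better at any horizon, with a constant independent of $m$ (Theorem 5.3).
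- We find the exact order in $\lambda$ of the $m$-step bias of the regularized operator $U_\lambda$ studied in [8] (Proposition 3.2).
- We derive the predictability horizon, the exact orders of the uniform-in-time and policy evaluation errors, and a polynomial separation between iterated and direct prediction (Section 6).

## 2. RKHS Preliminaries

Let $\mathbb X$ be a standard Borel space, let $\pi$ be an invariant probability measure of $P$, and write $L_2=L_2(\pi)$. Let $\mathcal H$ be a separable RKHS on $\mathbb X$ with measurable kernel $\kappa$ and feature map $\phi(x)=\kappa(\cdot,x)$. We use the convention $(u\otimes v)f=\langle v,f\rangle u$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt (HS) norm.

Let $S:\mathcal H\to L_2$ be the inclusion. The covariance operator is $C=S^*S$ and the kernel integral operator is $T=SS^*$.

**Assumption 1.** $\kappa(x,x)\le1$, and there are $p\in(0,1]$ and $A\ge1$ such that, for $\pi$-almost every $x$,
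$$\|(C+\lambda)^{-1/2}\phi(x)\|_{\mathcal H}^2\le A\lambda^{-p}\qquad\text{for all }\lambda>0.$$

The second condition is a form of the embedding property in [6]. It holds automatically with $p=A=1$.

Our running example is the **Sobolev kernel** of order $s>d/2$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$,
$$\kappa(x,x')=\sum_{k\in\mathbb Z^d}\sigma_ke^{2\pi\mathrm i k\cdot(x-x')},\qquad \sigma_k\propto(1+|k|^2)^{-s},\qquad \sum_k\sigma_k=1. \tag{2.1}$$
For Lebesgue measure, the left side in Assumption 1 equals $\sum_k\sigma_k/(\sigma_k+\lambda)$. This is at most $A_0\lambda^{-p}$ with $p=d/(2s)$ and $A_0=A_0(s,d)\ge1$. By comparison of covariance operators, Assumption 1 holds with $A=2A_0$ whenever $\pi$ has a density that is at least $1/2$.

The intermediate spaces of [20] are $[\mathcal H]^\vartheta=\operatorname{ran}T^{\vartheta/2}$ for $0<\vartheta\le1$. An operator $Z:\mathcal H\to L_2$ satisfies $\|Z\|_{{\rm HS}(\mathcal H,[\mathcal H]^\vartheta)}\le B$ exactly when $Z=T^{\vartheta/2}Y$ for some $Y$ with $\|Y\|_{\rm HS}\le B$.

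An $m$-step predictor is an operator $F:\mathcal H\to L_2$. We measure its error by
$$\mathcal L_m(F)=\|F-K^mS\|_{\rm HS}.$$
If $(Ff)(x)=\langle f,\hat\mu(x)\rangle$, then $\mathcal L_m(F)^2$ is the $\pi$-average of the squared distance between $\hat\mu(x)$ and the conditional mean embedding of $P^m(\cdot|x)$.

Constants hidden in $\lesssim$ and $\gtrsim$ depend only on the parameters in our assumptions, and on $s,d$ when (2.1) is used. They never depend on $n$, $m$, $\lambda$, the confidence level, or the particular $P$.

## 3. Studying Powers of the Koopman Operator via Intermediate Spaces

Let $\Pi$ be the orthogonal projection of $L_2$ onto the constants, and put $K_0=K-\Pi$. Then $K^m=\Pi+K_0^m$ for $m\ge1$.

**Assumption 2.** $\|K_0S\|_{{\rm HS}(\mathcal H,[\mathcal H]^\beta)}\le B$ for some $\beta\in(0,1)$ and $B\ge1$.

When the constant function lies in $[\mathcal H]^\beta$, as it does for (2.1), this is the source condition of [8, 15] up to the value of $B$. The assumption concerns only observables in $\mathcal H$. However, $K$ is also a contraction on $L_2$, and interpolating between the two facts controls every power. The results of this section are proved in Appendix A.

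**Lemma 3.1.** *Let $Z$ be an operator on $L_2$ with $\|Z\|\le q$ and $\|ZS\|_{{\rm HS}(\mathcal H,[\mathcal H]^\beta)}\le B$, where $0<q\le1\le B$. Then for every $k\ge1$,*
$$Z^kS=T^{\beta^k/2}Y_k,\qquad \|Y_k\|_{\rm HS}\le (B/q)^{1/(1-\beta)}q^k.$$

The algorithm of [8] approximates $K_\lambda=U_\lambda^*=(C+\lambda)^{-1}S^*KS$. The lemma yields the multi-step bias of this operator.

**Proposition 3.2.** *Suppose $\kappa(x,x)\le1$ and $\|KS\|_{{\rm HS}(\mathcal H,[\mathcal H]^\beta)}\le B$ with $B\ge1$. Then for all $m\ge1$ and $\lambda\in(0,1]$,*
$$\mathcal L_m(SK_\lambda^m)\lesssim\lambda^{\beta^m/2}.$$
*For the kernel (2.1) and any $q\in(0,1)$, $m\ge2$ and $\lambda\in(0,1]$, some uniformly ergodic $P$ with $B=2$ and $\|K_0\|\le q$ has $\mathcal L_m(SK_\lambda^m)\gtrsim q^m\lambda^{\beta^m/2}$.*

Balancing the squared bias $\lambda^{\beta^m}$ against the usual variance $\lambda^{-p}/n$ suggests the squared error $n^{-\beta^m/(\beta^m+p)}$. The next section gives an estimator with a strictly better exponent for every $m\ge2$.

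## 4. Multiscale Sparse Learning Algorithm

Consider the last step of a forecast, in which $K$ acts on the rough function $K^{m-1}f$. The coarse part of this function is large. Its image still has regularity $\beta$, so it tolerates strong regularization. The fine part needs weak regularization, but it is small and therefore produces little noise. The algorithm exploits this by treating each pair of scales separately.

### 4.1. The Regularized Estimate and Its Blocks

Given $X_1,\dots,X_{n+1}$, define
$$\bar\phi=\frac1n\sum_{t=1}^n\phi(X_{t+1}),\qquad \hat C=\frac1n\sum_{t=1}^n\phi(X_t)\otimes\phi(X_t),\qquad \hat D=\frac1n\sum_{t=1}^n\phi(X_t)\otimes\big(\phi(X_{t+1})-\bar\phi\big).$$
Centering removes the known eigenvalue $1$, as in [9]. Set
$$\ell=\log n,\qquad \lambda=(\ell^{10}/n)^{1/p},\qquad \lambda_i=2^i\lambda\quad(0\le i\le L),$$
where $L$ is the first index with $\lambda_L\ge1$. We take $n$ large enough that $\lambda<1$. Then $\lambda_L<2$ and $L\lesssim\ell$.

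Let $\Lambda=(\hat C+\lambda)^{1/2}$. Let $\Delta_0$ be the spectral projection of $\hat C$ for $[0,\lambda]$, and for $i\geq1$ let $\Delta_i$ be the one for $(\lambda_{i-1},\lambda_i]$. The ridge estimate then decomposes as
$$(\hat C+\lambda)^{-1}\hat D=\Lambda^{-1}\Big(\sum_{i,j}\hat M_{ij}\Big)\Lambda,\qquad \hat M_{ij}=\Delta_i\Lambda^{-1}\hat D\Lambda^{-1}\Delta_j.$$

### 4.2. Blockwise Sparsification

With $\lambda$ this small, the ridge estimate is very noisy. We shrink each block by its own noise level. Let $\operatorname{shrink}_\tau$ replace each singular value $\sigma$ of an operator by $\max\{\sigma-\tau,0\}$.

> **Algorithm 1: Multiscale sparse learning of the Koopman operator**
>
> **Input:** $X_1,\dots,X_{n+1}$, the kernel $\kappa$, and the exponent $p$.
>
> 1. Form the blocks $\hat M_{ij}$ for $0\le i,j\le L$.
> 2. Set $\tau_{ij}=\ell^3n^{-1/2}\min(\lambda_i,\lambda_j)^{-p/2}$.
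> 3. Set $G=\Lambda^{-1}\big(\sum_{i,j}\operatorname{shrink}_{\tau_{ij}}(\hat M_{ij})\big)\Lambda$.
>
> **Output:** the predictors $\hat F_mf=\langle f,\bar\phi\rangle+SG^mf$ for $m\ge1$.

The operator $G$ acts on the span of the observed features, so it can be computed from the Gram matrix. It does not depend on $\beta$, $m$, $\pi$, or the mixing parameters.

### 4.3. An Illustrative Example

Take $\beta=1/2$ and the kernel (2.1) with $s=5d$, so that $p=1/10$. The results below give the following exponents of $1/n$ in the squared error.

| Horizon $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Algorithm 1 (optimal) | 5/6 | 5/6 | 5/6 | 5/8 | 5/16 |
| Limit for direct regression | 5/6 | 5/7 | 5/9 | 5/13 | 5/21 |

Three-step forecasts are as accurate as one-step forecasts here, although the regularity of the target has dropped from $1/2$ to $1/8$.

## 5. Convergence Analysis with Trajectory-Based Sampling

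**Assumption 3.** There are $R\ge1$, $\gamma\in(0,1)$ and $q\in(0,1]$ such that $\|K_0\|\le q$ on $L_2$ and
$$\sup_x\|P^t(\cdot|x)-\pi\|_{\rm TV}\le R\gamma^t\qquad\text{for all }t.$$

For $q=1$ this is just uniform geometric ergodicity, as assumed in [8]. We take $X_1\sim\pi$. For an arbitrary initial law, discarding the first $\lceil\ell^2\rceil$ states adds at most $R\gamma^{\ell^2}$ to the failure probability in the upper bounds below.

### 5.1. Finite-Time Upper Bound

Let $\mathcal H_\lambda$ denote $\mathcal H$ with the norm $\|(C+\lambda)^{1/2}f\|_{\mathcal H}$, and let $J=(C+\lambda)^{-1}S^*$. The map $S:\mathcal H_\lambda\to L_2$ is a contraction, and so is its adjoint $J:L_2\to\mathcal H_\lambda$. Put
$$\theta=\frac p{\beta+p},\qquad \varepsilon=\lambda^{\beta\theta/2}=(\ell^{10}/n)^{\zeta_1/2},\qquad \zeta_m=\min\Big\{\frac{\beta}{\beta+p},\frac{\beta^m}{p}\Big\}.$$

**Lemma 5.1** (One-step stability and accuracy). *Let Assumptions 1–3 hold and let $n$ be sufficiently large. There are an event $\Omega$ of probability at least $1-1/n$ and a random variable $\Gamma\ge1$ with $\mathbb E\Gamma^2\lesssim\ell$ such that, on $\Omega$:*

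(a) $\|G-JK_0S\|_{\mathcal H_\lambda\to\mathcal H_\lambda}\lesssim1/\ell$;

(b) $\|G-JK_0S\|_{{\rm HS}(\mathcal H,\mathcal H_\lambda)}\lesssim\ell^2\Gamma\varepsilon$;

(c) $\|(GJ-JK_0)T^{\theta/2}\|_{L_2\to\mathcal H_\lambda}\lesssim\ell^2\Gamma\varepsilon$.

Part (a) shows that $G$ contracts almost as fast as $K_0$. Part (c) says that the optimal one-step rate extends from observables in $\mathcal H$ to the larger space $[\mathcal H]^\theta$. By Lemma 3.1, a forecast stays in that space as long as $\beta^k\ge\theta$. Later steps are handled by interpolation. The lemma and the next theorem are proved in Appendix B.

**Theorem 5.2.** *Let Assumptions 1–3 hold and put $\tilde n=n/(\log n)^{16+6p/\beta}$. For all sufficiently large $n$ and every $\delta\in[2/n,1)$, with probability at least $1-\delta$,*
$$\mathcal L_m(\hat F_m)\lesssim\delta^{-1/2}\big(q^m\,\tilde n^{-\zeta_m/2}+n^{-1/2}\big).$$
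*The bound holds simultaneously for all $m\ge1$ if $q<1$, and for all $m\le\log n$ if $q=1$.*

Taking $p=q=1$ shows that a bounded kernel, the source condition and uniform ergodicity already give a polynomial rate at every fixed horizon.

### 5.2. Minimax Lower Bound

Fix the kernel (2.1) and $p=d/(2s)$. Fix $\beta\in(0,1)$, $0<q\le\gamma<1$, $A\ge2A_0$ and $B,R\ge1$. Let $\mathcal P$ be the class of transition kernels on $\mathbb T^d$ that satisfy Assumptions 1–3 with these constants. Let $f_\star(x)=\cos(2\pi x_1)$.

**Theorem 5.3.** *There are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, all $m\ge1$, and every estimator $\hat h$ based on $X_1,\dots,X_{n+1}$,*
$$\sup_{P\in\mathcal P}\ \mathbb P\Big\{\|\hat h-K^mf_\star\|_{L_2}\ge c\big(q^mn^{-\zeta_m/2}+n^{-1/2}\big)\Big\}\ge\frac14 .$$

The proof is in Appendix C. Since $\|Ff_\star-K^mf_\star\|_{L_2}\le\|f_\star\|_{\mathcal H}\,\mathcal L_m(F)$, the same lower bound holds for $\mathcal L_m$.

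Theorems 5.2 and 5.3 differ only in the replacement of $n$ by $\tilde n$. They agree up to constants once $\beta^m\log\log n\le1$. The lower bound also holds over reversible processes, with $(q/2)^m$ in place of $q^m$; see Appendix C.4.

## 6. Applications

The results of this section are proved in Appendix D.

### 6.1. The Predictability Horizon

The constant forecast $\langle f,\bar\phi\rangle$ ignores the current state, and its error is of order at most $q^m+n^{-1/2}$. We ask for how long a learned model can improve on it. Put
$$m_n=\frac{\log\log n}{\log(1/\beta)}.$$

**Corollary 6.1.** *Let Assumptions 1–3 hold with $q<1$.*

(a) *If $m_n-m\to\infty$, then $q^{-m}\mathcal L_m(\hat F_m)\to0$ in probability. If $m_n-m$ is bounded above, no estimator has this property uniformly over $\mathcal P$.*

(b) *On the event of Theorem 5.2,*
$$\sup_{m\ge1}\mathcal L_m(\hat F_m)\lesssim\delta^{-1/2}(\log n)^{-\log q/\log\beta}.$$
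*This order in $n$ is minimax optimal over $\mathcal P$.*

Thus, in the worst case, each additional step of useful forecasting requires raising the sample size to the power $1/\beta$. No polynomial uniform-in-time rate is possible, however close $\beta$ is to $1$.

### 6.2. Iterated versus Direct Prediction

Theorem 5.2 also holds, with the same proof, for $n$ independent copies of the stationary pair $(X_1,X_2)$. We can therefore compare one-step and $m$-step data on equal terms.

**Theorem 6.2.** *Fix $m\ge2$. There is $c>0$ such that, for all large $n$ and every estimator $\hat h$ based on $n$ independent copies of the stationary pair $(X_1,X_{1+m})$,*
$$\sup_{P\in\mathcal P}\ \mathbb P\Big\{\|\hat h-K^mf_\star\|_{L_2}^2\ge c\,n^{-\beta^m/(\beta^m+p)}\Big\}\ge\frac14 .$$

For $m\ge2$ we have $\zeta_m>\beta^m/(\beta^m+p)$. Hence one-step pairs give a polynomially smaller minimax error for $m$-step prediction than $m$-step pairs do.

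### 6.3. Model-Based Policy Evaluation

Hou et al. [8] use their estimator inside value iteration. Under a fixed policy, with a known cost $f\in\mathcal H$ and discount factor $\alpha\in(0,1)$, the value function is $V=\sum_{m\ge0}\alpha^mK^mf$. Polynomial rates are known for value function approximations that lie in the RKHS [5]. Under the source condition alone, the optimal rate for $V$ is logarithmic.

**Corollary 6.3.** *Let Assumptions 1–3 hold with $q<1$. On the event of Theorem 5.2, the estimate $\hat V=f+\sum_{m\ge1}\alpha^m\hat F_mf$ satisfies*
$$\|\hat V-V\|_{L_2}\lesssim\delta^{-1/2}\|f\|_{\mathcal H}\,(\log n)^{-\log(\alpha q)/\log\beta},$$
*with a constant that also depends on $\alpha$. For $f=f_\star$, this order in $n$ is minimax optimal over $\mathcal P$.*

## 7. Discussions and Conclusions

Mis-specification divides forecasting into three regimes. While $\beta^{m-1}\ge p/(\beta+p)$, the one-step rate persists. After that, the exponent is multiplied by $\beta$ at each step. Beyond $m_n$, no method improves on the constant forecast by more than a constant factor in the worst case. The powers of one learned operator are optimal, up to logarithms, in all three regimes.

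Several questions remain. We have not optimized the logarithmic factors, and the thresholds in Algorithm 1 are chosen for the proof and would need tuning in practice. The upper bound covers general kernels, whereas the lower bound is proved for the family (2.1), which realizes every $p\in(0,1)$. Finally, Algorithm 1 sparsifies the operator but retains the whole sample. It would be interesting to find the smallest dictionary with which an online method like that of [8] can be optimal at a given horizon.

## Appendix A. Operator Inequalities and Proofs for Section 3

For $\lambda>0$ write $J_\lambda=(C+\lambda)^{-1}S^*=S^*(T+\lambda)^{-1}$. For $\vartheta\in[0,1]$, the spectral theorem gives
$$\|(I-SJ_\lambda)T^{\vartheta/2}\|\le\lambda^{\vartheta/2},\qquad \|J_\lambda T^{\vartheta/2}\|_{L_2\to\mathcal H}\le\lambda^{(\vartheta-1)/2}. \tag{A.1}$$
Let $\mathcal E$ be a bounded operator from $L_2$ to a Hilbert space, and let $0<\vartheta'\le\vartheta$. Applying Hölder's inequality to the spectral integral for $\|T^{\vartheta'/2}\mathcal E^*v\|^2$ gives
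$$\|\mathcal ET^{\vartheta'/2}\|\le\|\mathcal E\|^{1-\vartheta'/\vartheta}\,\|\mathcal ET^{\vartheta/2}\|^{\vartheta'/\vartheta}. \tag{A.2}$$
Finally, if $x>0$ and $x^{\beta^m}\le1/2$, then
$$\sum_{k=1}^mx^{\beta^k}\le x^{\beta^m}\sum_{i\ge0}2^{1-\beta^{-i}}\lesssim x^{\beta^m}. \tag{A.3}$$

### A.1. Proof of Lemma 3.1

We use three classical facts, for $\vartheta\in(0,1]$ and positive operators $M,M'$:

- (Hansen [7]) $ZM^\vartheta Z^*\preceq(ZMZ^*)^\vartheta$ for every contraction $Z$.
- (Löwner–Heinz) $M\preceq M'$ implies $M^\vartheta\preceq (M')^\vartheta$.
- (Douglas [4]) $Z_1Z_1^*\preceq c^2Z_2Z_2^*$ implies $Z_1=Z_2V$ for some $V$ with $\|V\|\le c$.

Put $\bar Z=Z/q$. Then $\bar ZS=T^{\beta/2}\bar Y$ with $\|\bar Y\|_{\rm HS}\le B/q$, and so $\bar ZT\bar Z^*\preceq(B/q)^2T^\beta$. The first two facts give $\bar ZT^\vartheta\bar Z^*\preceq(B/q)^{2\vartheta}T^{\beta\vartheta}$. The third gives
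$$\bar ZT^{\vartheta/2}=T^{\beta\vartheta/2}V_\vartheta,\qquad\|V_\vartheta\|\le(B/q)^\vartheta.$$
By induction, $\bar Z^kS=T^{\beta^k/2}V_{\beta^{k-1}}\cdots V_\beta\bar Y$. The product to the right of $T^{\beta^k/2}$ has HS norm at most $(B/q)^{1+\beta+\dots+\beta^{k-1}}$. ∎

### A.2. Proof of Proposition 3.2

We have $SK_\lambda^m=(SJ_\lambda K)^mS$, and therefore
$$K^mS-SK_\lambda^m=\sum_{k=1}^m(SJ_\lambda K)^{m-k}(I-SJ_\lambda)K^kS.$$
The operator $SJ_\lambda K$ is a contraction. Lemma 3.1 with $q=1$ and (A.1) bound the HS norm of the sum by a constant times $\sum_{k\le m}\lambda^{\beta^k/2}$. If $\lambda^{\beta^m/2}\le1/2$, apply (A.3). Otherwise use $\mathcal L_m(SK_\lambda^m)\le2\|S\|_{\rm HS}\le2$. The lower bound is proved in Appendix C.4. ∎

## Appendix B. Proofs for Section 5.1

### B.1. Two Supporting Lemmas

**Lemma B.1.** *Let $u_t=u(X_t,X_{t+1})$ and $v_t=v(X_t,X_{t+1})$ take values in separable Hilbert spaces. Suppose that $\mathbb E\,u_t\otimes u_t\preceq I$, $\mathbb E\,v_t\otimes v_t\preceq I$, and $\|u_t\|^2,\|v_t\|^2\le N$ almost surely, where $1\le N\le n/\ell^4$. Under Assumption 3 and for large $n$, with probability at least $1-n^{-2}$,*
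$$\Big\|\frac1n\sum_{t=1}^nu_t\otimes v_t-\mathbb E\,u_1\otimes v_1\Big\|\le\ell^2\sqrt{N/n}.$$

*Proof.* We use the following Bernstein inequality [21, Theorem 7.3.1]. Let $Z$ be a sum of independent centered random matrices, each of norm at most $b$. Let $V_1\succeq\mathbb EZZ^*$, $V_2\succeq\mathbb EZ^*Z$ and $\sigma^2=\max_i\|V_i\|$. Then for $y\ge\sigma+b/3$,
$$\mathbb P\{\|Z\|> y\}\le4\,\frac{\operatorname{Tr}V_1+\operatorname{Tr}V_2}{\sigma^2}\exp\Big(-\frac{y^2/2}{\sigma^2+by/3}\Big).$$

Split the indices $t$ into residue classes modulo $r=\lceil\ell^{3/2}\rceil$. A class has $n'\ge n/(2r)$ elements. Replacing its transitions one at a time shows that the joint law of its pairs is within $n'R\gamma^{r-1}$, in total variation, of the law of independent copies.

For independent copies, take $b=2N$ and $V_1=n'N(\mathbb E\,u_1\otimes u_1+e\otimes e)$ with a unit vector $e$. Define $V_2$ in the same way from $v_1$. Then $n'N\le\sigma^2\le2n'N$ and $\operatorname{Tr}V_i\le2n'N^2$. Put $z=\ell^2\sqrt{N/n}\le1$ and $y=n'z$. For large $n$ we have $n'z^2/N\ge\ell^4/(2r)\ge6\ell^2$ and $N\le n'$, so $y\ge\sigma+b/3$. The class average thus deviates by more than $z$ with probability at most
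$$16N\exp\big(-n'z^2/(6N)\big)\le16Ne^{-\ell^2}.$$
This bound is dimension-free, so it passes to Hilbert spaces through increasing finite-rank projections.

The full average is a convex combination of the class averages. The total failure probability is at most $nR\gamma^{r-1}+16Nre^{-\ell^2}\le n^{-2}$. ∎

**Lemma B.2.** *Let $M,\hat M$ have finite rank and $\|\hat M-M\|\le\tau$. Then $E=\operatorname{shrink}_\tau(\hat M)-M$ satisfies $\|E\|\le2\tau$ and $\|E\|_{\rm HS}\le2\|M\|_{\rm HS}$.*

*Proof.* Shrinking moves $\hat M$ by at most $\tau$ in operator norm, which gives the first bound. By Weyl's inequality, each singular value of $\operatorname{shrink}_\tau(\hat M)$ is at most the corresponding singular value of $M$. This gives the second. ∎

### B.2. Proof of Lemma 5.1

Let $\mu(x)=\int\phi(y)P(\mathrm dy|x)$, $\mu_\pi=\int\phi\,\mathrm d\pi$ and $W_i=(C+\lambda_i)^{-1/2}$. Define
$$\tilde D=\frac1n\sum_t\phi(X_t)\otimes(\mu(X_t)-\mu_\pi),\qquad \Xi=\frac1n\sum_t\phi(X_t)\otimes\big(\phi(X_{t+1})-\mu(X_t)\big).$$
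Then $D:=\mathbb E\tilde D=S^*K_0S$. We compare $G$ with the noise-free estimate $\tilde G=\Lambda^{-2}\tilde D$ and with the population operator $\bar G=JK_0S$. Put
$$\tilde M_{ij}=\Delta_i\Lambda^{-1}\tilde D\Lambda^{-1}\Delta_j,\qquad E_{ij}=\operatorname{shrink}_{\tau_{ij}}(\hat M_{ij})-\tilde M_{ij}.$$
We have $E_{ij}=\Delta_iE_{ij}\Delta_j$ and
$$\Lambda(G-\tilde G)=\sum_{i,j}E_{ij}\Lambda. \tag{B.1}$$

*(Step 1) The event $\Omega$.* Apply Lemma B.1 with $u_t=W_i\phi(X_t)$ or $u_t=1$, and with $v_t$ equal to $W_j$ applied to one of
$$\phi(X_t),\qquad\mu(X_t)-\mu_\pi,\qquad\phi(X_{t+1})-\mu(X_t),\qquad\phi(X_{t+1})-\mu_\pi.$$
Conditioning and centering do not increase second moments, so $\mathbb E\,v_t\otimes v_t\preceq W_jCW_j\preceq I$. By Assumption 1 we may take $N=4A\min(\lambda_i,\lambda_j)^{-p}$, which lies between $1$ and $4An/\ell^{10}$.

A union bound over $O(\ell^2)$ events gives an event $\Omega$ of probability at least $1-1/n$ on which
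$$\|W_0(\hat C-C)W_0\|+\|W_0(\tilde D-D)W_0\|\lesssim\ell^{-3}, \tag{B.2}$$
$$\|W_i\Xi W_j\|+\|W_j(\bar\phi-\mu_\pi)\|\lesssim\tau_{ij}/\ell\qquad\text{for all }i,j. \tag{B.3}$$
We work on $\Omega$ from now on.

By (B.2), $\frac12(C+\lambda_i)\preceq\hat C+\lambda_i\preceq2(C+\lambda_i)$ for every $i$. In particular, $\|\Lambda f\|$ is within a factor $\sqrt2$ of $\|f\|_{\mathcal H_\lambda}$. On the range of $\Delta_i$ we have $\lambda_i/2\preceq\Lambda^2\preceq\hat C+\lambda_i\preceq2\lambda_i$. Hence
$$\|W_i^{-1}\Lambda^{-1}\Delta_i\|^2\le8. \tag{B.4}$$
For $i\ge1$, Assumption 1 also gives
$$\operatorname{rank}\Delta_i\le3\operatorname{Tr}\big(\hat C(\hat C+\lambda_i)^{-1}\big)=\frac3n\sum_t\|(\hat C+\lambda_i)^{-1/2}\phi(X_t)\|^2\le6A\lambda_i^{-p}. \tag{B.5}$$

*(Step 2) The thresholds dominate the noise.* Let $\bar\phi'=\frac1n\sum_t\phi(X_t)$. Then $\hat D-\tilde D=\Xi-\bar\phi'\otimes(\bar\phi-\mu_\pi)$. Since $\bar\phi'\otimes\bar\phi'\preceq\hat C$, we have $\|\Lambda^{-1}\bar\phi'\|\le1$. By (B.3) and (B.4), $\|\hat M_{ij}-\tilde M_{ij}\|\lesssim\tau_{ij}/\ell$. This is at most $\tau_{ij}$ for large $n$.

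*(Step 3) The signal decays across scales.* Put $\bar G_i=J_{\lambda_i}K_0S$, so that $\bar G_0=\bar G$. Define the residual $r_i(x)=\mu(x)-\mu_\pi-\bar G_i^*\phi(x)$. By Assumption 2 and (A.1),
$$\|\bar G_i\|_{\rm HS}\le B\lambda_i^{(\beta-1)/2},\qquad \mathbb E\|r_i(X_t)\|^2=\|(I-SJ_{\lambda_i})K_0S\|_{\rm HS}^2\le B^2\lambda_i^\beta.$$
Define
$$\Gamma^2=B^2+\sum_{i=0}^L\lambda_i^{-\beta}\,\frac1n\sum_t\|r_i(X_t)\|^2.$$
Then $\Gamma\geq1$ and $\mathbb E\Gamma^2\le B^2(L+2)\lesssim\ell$.

We have $\tilde D-\hat C\bar G_i=\frac1n\sum_t\phi(X_t)\otimes r_i(X_t)$. Since $\hat C\preceq\Lambda^2$, all real numbers $c_t$ satisfy $\|\Lambda^{-1}\frac1n\sum_tc_t\phi(X_t)\|^2\le\frac1n\sum_tc_t^2$. Applying this to each coordinate of $r_i$ gives
$$\|\Lambda^{-1}(\tilde D-\hat C\bar G_i)\|_{\rm HS}\le\Gamma\lambda_i^{\beta/2}. \tag{B.6}$$
Also $\|\Delta_i\Lambda^{-1}\hat C\|\le\lambda_i^{1/2}$, so $\|\Delta_i\Lambda^{-1}\tilde D\|_{\rm HS}\le2\Gamma\lambda_i^{\beta/2}$. Hence $\|\tilde M_{ij}\|_{\rm HS}\lesssim\Gamma\lambda_i^{\beta/2}\lambda_j^{-1/2}$. Step 2 and Lemma B.2 now give
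$$\|E_{ij}\|\le2\tau_{ij},\qquad\|E_{ij}\|_{\rm HS}\lesssim\Gamma\lambda_i^{\beta/2}\lambda_j^{-1/2}. \tag{B.7}$$

*(Step 4) Comparison of $\tilde G$ and $\bar G$.* Since $(C+\lambda)\bar G=D$,
$$\Lambda(\tilde G-\bar G)=\Lambda^{-1}\big((\tilde D-D)-(\hat C-C)\bar G\big)=\Lambda^{-1}\big(\tilde D-\hat C\bar G-\lambda\bar G\big).$$
Bound the middle expression by (B.2), using that $\bar G$ is a contraction on $\mathcal H_\lambda$. Bound the last expression by (B.6) and the estimate of $\|\bar G_0\|_{\rm HS}$. This gives
$$\|\tilde G-\bar G\|_{\mathcal H_\lambda\to\mathcal H_\lambda}\lesssim\ell^{-3},\qquad\|\tilde G-\bar G\|_{{\rm HS}(\mathcal H,\mathcal H_\lambda)}\lesssim\Gamma\lambda^{\beta/2}. \tag{B.8}$$

*(Step 5) Proof of (a).* Every $\tau_{ij}$ is at most $\ell^{-2}$. The block matrix $\sum_{i,j}E_{ij}$ therefore has norm at most $2(L+1)\ell^{-2}\lesssim1/\ell$. Combine this with (B.1) and (B.8).

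*(Step 6) Proof of (b).* The choice of $\theta$ gives $\beta\theta=p(1-\theta)$ and $1-\theta=\zeta_1$. Hence, for every $i$,
$$\big(\Gamma\lambda_i^{\beta/2}\big)^{\theta}\big(\ell^3n^{-1/2}\lambda_i^{-p/2}\big)^{1-\theta}=\Gamma^\theta(\ell^6/n)^{\zeta_1/2}\le\Gamma\varepsilon. \tag{B.9}$$
By (B.7), $\|E_{ij}\Lambda\|_{\rm HS}\lesssim\Gamma\lambda_i^{\beta/2}$. For $i=0$ the right side is at most $\Gamma\varepsilon$.

For $i\ge1$, (B.5) gives $\operatorname{rank}E_{ij}\lesssim\max(\lambda_i,\lambda_j)^{-p}$. So we also have
$$\|E_{ij}\Lambda\|_{\rm HS}\lesssim\lambda_j^{1/2}\,\ell^3n^{-1/2}(\lambda_i\lambda_j)^{-p/2}\lesssim\ell^3n^{-1/2}\lambda_i^{-p/2}.$$
The minimum of two bounds is at most their weighted geometric mean, so (B.9) gives $\|E_{ij}\Lambda\|_{\rm HS}\lesssim\Gamma\varepsilon$. Sum over the $O(\ell^2)$ blocks in (B.1) and add (B.8).

*(Step 7) Proof of (c).* We first show that
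$$\|\Delta_j\Lambda JT^{\theta/2}\|\lesssim\lambda_j^{\theta/2}. \tag{B.10}$$
Split a unit vector $h\in L_2$ as $h_1+h_2$, using the spectral projections of $T$ for $(\lambda_j,\infty)$ and $[0,\lambda_j]$. For the first part, $\|JT^{\theta/2}h_1\|_{\mathcal H}\le\lambda_j^{(\theta-1)/2}$ and $\|\Delta_j\Lambda\|\le(2\lambda_j)^{1/2}$. For the second, $\|T^{\theta/2}h_2\|\le\lambda_j^{\theta/2}$ and $\|\Lambda J\|\le\sqrt2$. This proves (B.10).

Next we claim that $\|E_{ij}\|\lambda_j^{\theta/2}\lesssim\Gamma\varepsilon$. If $i\le j$, then $\tau_{ij}=\ell^3n^{-1/2}\lambda_i^{-p/2}$. Take the geometric mean of the two bounds in (B.7), with weight $\theta$ on the HS bound. The powers of $\lambda_j$ cancel, and (B.9) gives the claim. If $i>j$, then $\lambda\le\lambda_j<2$ gives
$$\tau_{ij}\lambda_j^{\theta/2}=\ell^3n^{-1/2}\lambda_j^{(\theta-p)/2}\lesssim\max\{\ell^3n^{-1/2},\ \ell^{-2}\lambda^{\theta/2}\}\le\varepsilon.$$
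Summing over the blocks in (B.1) and using (B.10), we get
$$\|(G-\tilde G)JT^{\theta/2}\|_{L_2\to\mathcal H_\lambda}\lesssim\ell^2\Gamma\varepsilon.$$

It remains to treat $\tilde{\mathcal E}=\tilde GJ-JK_0:L_2\to\mathcal H_\lambda$. By (B.8), $\|\tilde{\mathcal E}\|\lesssim1$. Moreover,
$$\tilde{\mathcal E}S=(\tilde G-\bar G)JS-JK_0(I-SJ)S,$$
and $JS=(C+\lambda)^{-1}C$ is a contraction on $\mathcal H$. Since $SS^*=T$, (B.8) and (A.1) give
$$\|\tilde{\mathcal E}T^{1/2}\|=\|\tilde{\mathcal E}S\|_{\mathcal H\to\mathcal H_\lambda}\lesssim\Gamma\lambda^{\beta/2}.$$
By (A.2), $\|\tilde{\mathcal E}T^{\theta/2}\|\lesssim\Gamma\lambda^{\beta\theta/2}=\Gamma\varepsilon$. This proves (c). ∎

### B.3. Proof of Theorem 5.2

Assumption 3 gives $|\mathbb E\langle\phi(X_t)-\mu_\pi,\phi(X_{t'})-\mu_\pi\rangle|\le4R\gamma^{|t-t'|}$, so $\mathbb E\|\bar\phi-\mu_\pi\|^2\lesssim1/n$. Note that $\ell^3\varepsilon=\tilde n^{-\zeta_1/2}$. By Markov's inequality, with probability at least $1-\delta$, the event $\Omega$ occurs and
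$$\|\bar\phi-\mu_\pi\|\lesssim(\delta n)^{-1/2},\qquad\ell^2\Gamma\varepsilon\lesssim\delta^{-1/2}\tilde n^{-\zeta_1/2}.$$
We work on this event, which does not depend on $m$. Since
$$\mathcal L_m(\hat F_m)\le\|\bar\phi-\mu_\pi\|+e_m,\qquad e_m:=\|SG^m-K_0^mS\|_{\rm HS},$$
it suffices to bound $e_m$.

*(Step 1) Long horizons.* By Lemma 5.1(a), $\|G\|_{\mathcal H_\lambda\to\mathcal H_\lambda}\le q_n:=q+O(1/\ell)$. By Lemma 5.1(b), $\|G\|_{{\rm HS}(\mathcal H,\mathcal H_\lambda)}\lesssim\delta^{-1/2}$. Together with $\|K_0^mS\|_{\rm HS}\le q^m$, this gives
$$e_m\lesssim\delta^{-1/2}q_n^m. \tag{B.11}$$
If $q<1$, choose a constant $c_0$ with $((1+q)/2)^{c_0\ell}\le1/n$. Then (B.11) proves the theorem for $m>c_0\ell$. If $q=1$, put $c_0=1$.

From now on let $m\le c_0\ell$, so that $q_n^k\lesssim q^k$ for all $k\le m$. Put $x=\tilde n^{-1/(2p)}$. Then $\tilde n^{-\zeta_k/2}=\max\{\tilde n^{-\zeta_1/2},x^{\beta^k}\}$. If $x^{\beta^m}>1/2$, then (B.11) again proves the theorem.

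*(Step 2) Short horizons.* Suppose that $x^{\beta^m}\le1/2$, and let $\mathcal E=GJ-JK_0$. Telescoping gives
$$SG^m-K_0^mS=SG^{m-1}(G-JK_0S)+\sum_{k=1}^{m-1}SG^{m-1-k}\mathcal EK_0^kS-(I-SJ)K_0^mS.$$
By Lemma 5.1(b), the first term has HS norm $\lesssim\delta^{-1/2}q^m\tilde n^{-\zeta_1/2}$. By Lemma 3.1 and (A.1), the last has HS norm $\lesssim q^m\lambda^{\beta^m/2}\le q^mx^{\beta^m}$.

For the middle terms, Lemma 3.1 gives $\|\mathcal EK_0^kS\|_{\rm HS}\lesssim q^k\|\mathcal ET^{\beta^k/2}\|$. If $\beta^k\ge\theta$, use Lemma 5.1(c) and $\|T\|\le1$. Otherwise use Lemma 5.1(c), $\|\mathcal E\|\lesssim1$ and (A.2). In both cases,
$$\|\mathcal ET^{\beta^k/2}\|\lesssim\delta^{-1/2}\,\tilde n^{-\frac{\zeta_1}2\min\{1,\beta^k/\theta\}}=\delta^{-1/2}\,\tilde n^{-\zeta_{k+1}/2},$$
because $\zeta_1\beta^k/\theta=\beta^{k+1}/p$. Therefore
$$e_m\lesssim\delta^{-1/2}q^m\sum_{k=1}^m\tilde n^{-\zeta_k/2}.$$
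The number of indices $k$ with $\zeta_k=\zeta_1$ is bounded in terms of $\beta$ and $p$. The remaining terms are summed by (A.3). The sum is thus $\lesssim\tilde n^{-\zeta_m/2}$. ∎

## Appendix C. Proof of Theorem 5.3

Write $e(y)=\exp(2\pi\mathrm iy)$, and $e_\nu(x)=e(\nu x_1)$ for $\nu\in\mathbb Z$. Let
$$\Phi_D(y)=\sum_{|k|<D}(1-|k|/D)\,e(ky)\ge0$$
be the Fejér kernel.

### C.1. A Cascade of Frequencies

Put $D_j=2^{j+1}$. Choose amplitudes $a,b\in(0,1/4]$ and integers $1=N_0<N_1<\dots<N_m=:N$ with
$$N_{j+1}\ge2D_jN_j\qquad(0\le j<m). \tag{C.1}$$
For signs $\omega=(\omega_z)$ indexed by the grid $(N^{-1}\mathbb Z/\mathbb Z)^d$, define
$$h_\omega(x)=N^{-d}\sum_z\omega_z\prod_{r=1}^d\Phi_N(x_r-z_r),\qquad g_\omega(x)=\cos(4\pi Nx_1)\,h_\omega(x).$$
The bumps in $h_\omega$ form a partition of unity, so $|g_\omega|\le1$. Every frequency $k$ of $g_\omega$ has $N<|k_1|<3N$, and $|k_r|<N$ for $r\ge2$.

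Each residue class modulo $N$ has a representative with Fejér weight at least $1/2$. By the discrete Parseval identity, if $\omega$ and $\omega'$ differ in at least $N^d/4$ places, then
$$\|g_\omega-g_{\omega'}\|_{L_2}^2=\tfrac12\|h_\omega-h_{\omega'}\|_{L_2}^2\ge\tfrac12\,4^{-d}N^{-d}\sum_z(\omega_z-\omega'_z)^2\ge\tfrac12\,4^{-d}. \tag{C.2}$$

Let $\Psi_0(y)=1+2a\cos(2\pi y)$, and $\Psi_j=\Phi_{D_j}$ for $j\ge1$. Define the nonnegative kernel
$$Q_\omega(x,y)=\big(1+2b\cos(2\pi N_{m-1}y_1)\,g_\omega(x)\big)\prod_{j=0}^{m-2}\Psi_j(N_jy_1-N_{j+1}x_1),$$
and write $Q_\omega f=\int Q_\omega(\cdot,y)f(y)\,\mathrm dy$.

Call $\nu=\sum_{j=0}^{m-1}k_jN_j$ with integers $|k_j|<D_j$ an *expansion*. If it is nonzero, its *level* is the largest $j$ with $k_j\ne0$. By (C.1) and induction, $\sum_{i<j}(D_i-1)N_i<N_j/2$ for all $j\le m$. Hence an integer has at most one expansion, and an expansion of level $j$ satisfies
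$$N_j/2<|\nu|<D_jN_j\le N_{j+1}/2.$$
Expanding the product in $Q_\omega$ shows that, for an expansion with $|k_{m-1}|\le1$,
$$Q_\omega e_\nu=\Big(\prod_{j=0}^{m-2}\hat\Psi_j(k_j)\Big)(bg_\omega)^{|k_{m-1}|}\,e_{\nu^+},\qquad\nu^+=\sum_{j=0}^{m-2}k_jN_{j+1}. \tag{C.3}$$
All other characters of $\mathbb T^d$ are annihilated. Note that $\nu^+$ is again an expansion, so $|\nu^+|<N/2$.

For $j<m$, let $\mathcal V_j$ be the closed span of the characters with $N_j/2<|k_1|<N_{j+1}/2$. Let $\mathcal V_m$ be that of the characters with $|k_1|>N/2$. By (C.3), $Q_\omega$ fixes the constants and maps $\mathcal V_j$ into $\mathcal V_{j+1}$ for $j<m$. It annihilates $\mathcal V_m$ and all remaining nonconstant characters. In particular, $Q_\omega$ is a Markov kernel that preserves Lebesgue measure.

By (C.3), for $j<m$ the function $Q_\omega^jf_\star$ is a multiple of $\cos(2\pi N_jx_1)$ that does not depend on $\omega$. Moreover,
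$$Q_\omega^mf_\star=wg_\omega,\qquad Q_\omega^{m+1}f_\star=0,\qquad w=b\prod_{j=0}^{m-2}\hat\Psi_j(1). \tag{C.4}$$
For $m=1$ we have $w=b$. For $m\ge2$ we have $ab/2\le w\le ab$, because $\prod_{j\ge1}(1-1/D_j)\ge1/2$.

Finally, set
$$P_\omega(\mathrm dy|x)=\big(1-q+qQ_\omega(x,y)\big)\,\mathrm dy.$$
Its invariant measure is Lebesgue measure, and $K_0=q(Q_\omega-\Pi)$. Its $t$-step law is within $q^t$ of Lebesgue measure in total variation. So Assumptions 1 and 3 hold.

### C.2. The Source Condition

In the Fourier basis,
$$\|(Q_\omega-\Pi)S\|^2_{{\rm HS}(\mathcal H,[\mathcal H]^\beta)}=\sum_{\nu\ne0}\sigma_{(\nu,0,\dots,0)}\sum_k\sigma_k^{-\beta}\big|\widehat{Q_\omega e_\nu}(k)\big|^2.$$
Put $a_{m-1}=b$, put $a_0=a$ if $m\ge2$, and put $a_j=1$ for all other $j$. There are at most $\prod_{i\le j}2D_i$ expansions of level $j$. For each of them, $|\nu|>N_j/2$ and $\|Q_\omega e_\nu\|_{L_2}\le a_j$, and the frequencies of $Q_\omega e_\nu$ have modulus $\lesssim D_jN_{j+1}$. So there is $c_1=c_1(s,d,\beta)>0$ for which the sum is at most
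$$\sum_{j=0}^{m-1}2^{-j-1}\Big(2^{c_1(j+1)^2}a_j^{1/s}N_{j+1}^\beta/N_j\Big)^{2s}.$$
Hence $P_\omega$ satisfies Assumption 2 with $B=1$, and belongs to $\mathcal P$, provided that
$$a_j^{1/s}N_{j+1}^\beta\le2^{-c_1(j+1)^2}N_j\qquad(0\le j<m). \tag{C.5}$$

Define the increasing sequence $v_j=\sum_{i\ge0}\beta^i\big(c_1(j+i+1)^2+1\big)$. It satisfies $v_j=\beta v_{j+1}+c_1(j+1)^2+1$. For a parameter $u>0$, choose
$$N_j=\big\lceil2^{u\beta^{-j}+v_j}\big\rceil\quad(j\ge1),\qquad a=2^{-s(u+v_0)}. \tag{C.6}$$
Then
$$N_{j+1}^\beta\le2^{1+u\beta^{-j}+\beta v_{j+1}}=2^{u\beta^{-j}+v_j-c_1(j+1)^2},$$
which gives (C.5) for every $m\ge2$. Also $\log_2(N_{j+1}/N_j)\ge u(\beta^{-1}-1)\beta^{-j}-1$. Thus (C.1) and $a\le1/4$ hold for all $u\ge u_*$, where $u_*$ does not depend on $m$.

### C.3. The Testing Argument

Since $b\le1/4$ and $|g_\omega|\le1$, and the product of the $\Psi_j$ integrates to one in $y$,
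$$\chi^2\big(Q_\omega(x,\cdot)\,\|\,Q_{\omega'}(x,\cdot)\big)\le\frac{(4b)^2}{1/2}=32b^2.$$
The Kullback–Leibler (KL) divergence is at most $\chi^2$ and is jointly convex. By the chain rule, the KL divergence between the trajectory laws under $P_\omega$ and $P_{\omega'}$ is at most $32nb^2$.

We use two standard facts; see [22, Chapter 2]. By the Varshamov–Gilbert argument, there are $M\ge\exp(N^d/8)$ sign vectors that differ pairwise in at least $N^d/4$ places. By Fano's inequality, any test among $M$ laws with pairwise KL divergences at most $\mathsf K$ errs, under one of them, with probability at least $1-(\mathsf K+\log2)/\log M$. This probability is at least $1/2$ when
$$\mathsf K\le N^d/32,\qquad N^d\ge24. \tag{C.7}$$
By (C.2) and (C.4), the targets $K^mf_\star=q^mwg_\omega$ are pairwise $\gtrsim q^mw$ apart. Under (C.7), every estimator therefore has error $\gtrsim q^mw$ with probability at least $1/2$ under some $P_\omega$. We obtain three lower bounds.

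*(i) The term $q^mn^{-\beta^m/(2p)}$, for $m\ge2$.* Use (C.6) with $b=1/32$ and $u=\max\{u_*,\beta^md^{-1}\log_2n\}$. Then $N^d\ge n$ and $32nb^2=n/32$, so (C.7) holds. Moreover,
$$w\gtrsim2^{-su}\gtrsim n^{-\beta^ms/d}=n^{-\beta^m/(2p)},$$
with constants independent of $m$.

*(ii) The term $q^mn^{-\zeta_1/2}$.* This is needed only for $m\le m_0$, where $m_0$ is the largest $m$ with $\zeta_m=\zeta_1$. Choose $a$ and $N_1,\dots,N_{m-1}$ by (C.6) with $u=u_*$, and put
$$N=\lceil n^{1/(2\beta s+d)}\rceil,\qquad b=c_2N^{-\beta s},\qquad c_2=\min\{1/32,\ 2^{-sc_1m_0^2}\}.$$
The choice of $c_2$ gives (C.5) for $j=m-1$, and (C.1) holds for large $n$. Since $32nb^2\le N^d/32$, condition (C.7) holds for large $n$. Finally,
$$w\gtrsim n^{-\beta s/(2\beta s+d)}=n^{-\zeta_1/2}.$$

*(iii) The term $n^{-1/2}$.* Consider independent sampling from the densities $1$ and $1+\frac12n^{-1/2}f_\star$. Both processes have $K_0=0$ and belong to $\mathcal P$. Their targets are the constants $0$ and $\frac14n^{-1/2}$, and their $L_2$ norms are equivalent. The KL divergence between the two samples is at most $(n+1)/(8n)$. By Pinsker's inequality their total variation distance is below $1/2$. So every test errs with probability at least $1/4$ under one of them.

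The largest of the applicable bounds is $\gtrsim q^mn^{-\zeta_m/2}+n^{-1/2}$. ∎

### C.4. Two Further Consequences of the Construction

*Reversible processes.* Replace $Q_\omega$ by $\frac12(Q_\omega+Q_\omega^*)$. The operator $Q_\omega$ sends each nonconstant character to characters of larger frequency, and $\sigma_k$ decreases with $|k|$. Comparing the Fourier sums term by term shows that the source norm of $Q_\omega^*-\Pi$ is at most that of $Q_\omega-\Pi$. The KL bound persists, by convexity applied to the law of a pair. Since $Q_\omega^*$ maps $\mathcal V_{j+1}$ into $\mathcal V_j$ and annihilates $\mathcal V_0$, the component of $K^mf_\star$ in $\mathcal V_m$ is $(q/2)^mwg_\omega$. The testing argument then applies unchanged.

*The lower bound in Proposition 3.2.* Use (C.6) with $\omega\equiv1$, $b=1/32$ and $u=\max\{u_*,\beta^m(2s)^{-1}\log_2(1/\lambda)\}$. The source norm of $K$ is at most $2$, since that of $\Pi$ is $\sigma_0^{(1-\beta)/2}\le1$. We have $N\ge\lambda^{-1/(2s)}$, so $\sigma_k\le\lambda$ at the frequencies of $g_\omega=\cos(4\pi Nx_1)$.

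The operator $SJ_\lambda$ is the Fourier multiplier $\sigma_k/(\sigma_k+\lambda)$. Hence $(SJ_\lambda K)^mf_\star=\varrho\,q^mwg_\omega$ for some $\varrho\in[0,1/2]$. The error at $f_\star$ is therefore $\gtrsim q^mw\gtrsim q^m\lambda^{\beta^m/2}$. ∎

## Appendix D. Proofs for Section 6

For large $n$ we have $\log\tilde n\ge\ell/2$. Since $\beta^{m_n}=1/\ell$, it follows that
$$\tilde n^{-\zeta_m/2}\le\tilde n^{-\zeta_1/2}+\exp\big(-\beta^{m-m_n}/(4p)\big). \tag{D.1}$$
Fix $\rho\in(0,1)$. The sum of $\rho^{y}\exp(-\beta^{y}/(4p))$ over $y$ in a translate of $\mathbb Z$ is bounded, uniformly in the translate. Hence, with a constant that also depends on $\rho$,
$$\sum_{m\ge1}\rho^m\tilde n^{-\zeta_m/2}\lesssim\rho^{m_n}=(\log n)^{-\log\rho/\log\beta}. \tag{D.2}$$

### D.1. Proof of Corollary 6.1

If $m_n-m\to\infty$, then $\tilde n^{-\zeta_m/2}\to0$ by (D.1). Also $q^{-m}n^{-1/2}\to0$, because $q^{-m}$ is at most a power of $\log n$. Theorem 5.2 gives the first claim in (a). If $m_n-m$ is bounded above, then $n^{-\zeta_m/2}\ge\exp(-\beta^{m-m_n}/(2p))$ is bounded away from zero. Theorem 5.3 gives the second claim.

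The upper bound in (b) follows from Theorem 5.2 and (D.2) with $\rho=q$. The lower bound is Theorem 5.3 at $m=\lceil m_n\rceil$. ∎

### D.2. Proof of Theorem 6.2

Use (C.6) with $b=1/32$ and $u=(2s+d\beta^{-m})^{-1}\log_2n$, which exceeds $u_*$ for large $n$. The operator $Q_\omega^m$ annihilates $\mathcal V_j$ for every $j\ge1$, and the only expansions of level $0$ are $\pm1$. So $Q_\omega^m$ annihilates all nonconstant characters except $e_{\pm1}$, which it maps to $wg_\omega$. The $m$-step transition density is therefore
$$1+2q^mw\cos(2\pi y_1)\,g_\omega(x).$$
As in Appendix C.3, the KL divergence between two laws of the sample is at most
$$32nw^2\le\frac{n2^{-2su}}{32}=\frac{2^{ud\beta^{-m}}}{32}\le\frac{N^d}{32}.$$
So (C.7) holds for large $n$. The resulting lower bound on the error is
$$q^mw\gtrsim q^m2^{-su}=q^mn^{-\beta^m/(2(\beta^m+p))}.\qquad∎$$

### D.3. Proof of Corollary 6.3

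Sum the bounds of Theorem 5.2 with weights $\alpha^m$, and apply (D.2) with $\rho=\alpha q$.

For the lower bound, use the family in Appendix C.3(i) with $m=\lceil m_n\rceil$, for which $w\gtrsim1$. By (C.4), only the $m$-th term of the series for $V$ depends on $\omega$. Thus
$$V_\omega-V_{\omega'}=(\alpha q)^mw\,(g_\omega-g_{\omega'}).$$
The same testing argument gives an error $\gtrsim(\alpha q)^{m_n}=(\log n)^{-\log(\alpha q)/\log\beta}$ with probability at least $1/2$. ∎

## References

[1] T. T. Cai and M. Yuan, *Adaptive covariance matrix estimation through block thresholding*, Ann. Statist., 40 (2012).

[2] J. Chen and D. Sanz-Alonso, *Optimal multiscale learning of linear operators*, arXiv:2606.16913, 2026.

[3] R. Chen, L. Yang, and C. Hafner, *Nonparametric multistep-ahead prediction in time series analysis*, J. R. Stat. Soc. Ser. B, 66 (2004), pp. 669–686.

[4] R. G. Douglas, *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proc. Amer. Math. Soc., 17 (1966).

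[5] Y. Duan, M. Wang, and M. J. Wainwright, *Optimal policy evaluation using kernel-based temporal difference methods*, Ann. Statist., 52 (2024).

[6] S. Fischer and I. Steinwart, *Sobolev norm learning rates for regularized least-squares algorithms*, J. Mach. Learn. Res., 21 (2020).

[7] F. Hansen, *An operator inequality*, Math. Ann., 246 (1980).

[8] B. Hou, S. Sanjari, N. Dahlin, A. Koppel, and S. Bose, *Nonparametric sparse online learning of the Koopman operator*, arXiv:2405.07432, 2024.

[9] P. Inzerilli, V. R. Kostic, K. Lounici, P. Novelli, and M. Pontil, *Consistent long-term forecasting of ergodic dynamical systems*, arXiv:2312.13426, 2023.

[10] J. Jin, Y. Lu, J. Blanchet, and L. Ying, *Minimax optimal kernel operator learning via multilevel training*, arXiv:2209.14430, 2022.

[11] O. Kachaiev, S. Villa, and L. Rosasco, *Learning ergodic dynamical systems from a finite trajectory*, arXiv:2607.22399, 2026.

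[12] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann, *$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition*, SIAM J. Appl. Dyn. Syst., 24 (2025), pp. 501–529.

[13] B. O. Koopman, *Hamiltonian systems and transformation in Hilbert space*, Proc. Natl. Acad. Sci. USA, 17 (1931).

[14] V. Kostic, K. Lounici, P. Novelli, and M. Pontil, *Sharp spectral rates for Koopman operator learning*, Advances in Neural Information Processing Systems, 2023.

[15] Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton, *Optimal rates for regularized conditional mean embedding learning*, Advances in Neural Information Processing Systems, 2022.

[16] M. Löffler and A. Picard, *Spectral thresholding for the estimation of Markov chain transition operators*, arXiv:1808.08153, 2018.

[17] E. N. Lorenz, *The predictability of a flow which possesses many scales of motion*, Tellus, 21 (1969).

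[18] F. Philipp, M. Schaller, K. Worthmann, S. Peitz, and F. Nüske, *Error analysis of kernel EDMD for prediction and control in the Koopman framework*, arXiv:2312.10460, 2023.

[19] A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, *Statistical efficiency of single- and multi-step models for forecasting and control*, arXiv:2603.23465, 2026.

[20] I. Steinwart and C. Scovel, *Mercer's theorem on general domains: On the interaction between measures, kernels, and RKHSs*, Constr. Approx., 35 (2012).

[21] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015).

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[23] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
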